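# A derivative-free trust region algorithm for separable constrained optimization, with upper and lower evaluation bounds at nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f_1(x)+f_2(y)$ subject to $c(x,y)=0$, where $c$ is known and only exact values of $f_i:\mathbb R^{n_i}\to\mathbb R$ are available. We give a feasible trust region algorithm, with exactly solved subproblems, that renews the model of each block on its own schedule. For continuously differentiable data and bounded iterates, every limit point is approximately KKT. Under a constant rank condition the gradient of the Lagrangian tends to zero. If one limit point is a nondegenerate solution with locally Lipschitz second derivatives, accuracy $\varepsilon$ is reached after $A_i\ln\ln(1/\varepsilon)+O(1)$ evaluations of $f_i$, where $A_i\sim n_i^2/(2\ln n_i)$. Conversely, for every deterministic method, an arbitrarily small analytic perturbation of $f_i$ forces a coefficient of order at least $r_i^2/\ln(r_i+1)$. Here $r_i\ge1$ is the dimension of the projection of the tangent space onto block $i$. The bounds agree up to an absolute factor when $r_i\ge n_i/2$.

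**Keywords** constrained optimization, derivative-free optimization, separable optimization, global convergence, order of convergence, lower bound

**MSC(2020)** 65K05, 90C30, 90C56

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(w)=f_1(x)+f_2(y)\quad\text{s.t.}\quad c(w)=0,\qquad w=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}.\tag{1.1}$$

All functions are continuously differentiable. The map $c$, with values in $\mathbb R^{n_c}$, is given explicitly, while $f_1$ and $f_2$ can only be evaluated. We measure cost by the number of evaluations of each $f_i$, in exact arithmetic.

Xue and Sun [19] proposed a derivative-free filter trust region method for (1.1). Their main result, [19, Theorem 4.11], states that $\|\nabla L_k\|\to0$, where $L_k$ is the augmented Lagrangian at iteration $k$. It assumes bounds on the iterates, the multipliers, the model Hessians and the second derivatives of the data, and it gives no rate. We ask how fast $\nabla L_k$ can be driven to zero per evaluation of each block.

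Three groups of earlier results bear on this question. The first concerns the global behavior of model-based methods [7]. Colson and Toint [6] exploit partial separability. Cartis et al. [4] and Xuan and Nocedal [18] keep inexpensive constraints inside the subproblem. Worst-case bounds that are powers of $1/\varepsilon$ are proved in [4, 5, 8], and in fixed dimension in [15, 20]. These bounds do not describe the much faster convergence that is possible at a nondegenerate solution.

The second group concerns fast local methods. Mifflin [11] obtained superlinear convergence without derivatives. Traub [16] and Shamanskii [14] reused one Jacobian for several Newton steps. Brent [2] optimized schemes of this kind for $n$ equations, reaching order $1+\Theta(n^{-2}\ln n)$ per scalar evaluation. This is the closest earlier upper bound.

The third group concerns lower bounds. Brent et al. [3] determined the best order for one equation in one unknown. In several variables, Woźniakowski [17] studied the maximal order of stationary iterations. Rabin [13] showed that solving a linear system exactly requires on the order of $n^2$ scalar products with its rows. Kerger [9] recently proved a near-quadratic lower bound for nonsmooth convex minimization from exact values. We know of no earlier proof that the order $1+\Theta(n^{-2}\ln n)$ cannot be exceeded by methods with arbitrary sample points and unlimited memory.

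We prove the following results.

- **Global convergence (Theorem 4.2).** For $C^1$ data and bounded iterates, all limit points of our algorithm are feasible and approximately KKT. If the Jacobian of $c$ has constant rank near each of them, the multipliers are bounded and $\|\nabla L_k\|\to0$.
- **A separate rate for each block (Theorem 4.4).** If some limit point is nondegenerate (Definition 2.2), the whole primal-dual sequence converges. Simultaneously for $i=1,2$, accuracy $\varepsilon$ costs at most $A_i\ln\ln(1/\varepsilon)+O(1)$ evaluations of $f_i$. The coefficient $A_i\sim n_i^2/(2\ln n_i)$ depends neither on the other block nor on $c$.
- **A lower bound (Theorem 5.3).** At any nondegenerate solution, and for any deterministic method, a small analytic perturbation forces a coefficient of at least $(1-o(1))\,r_i^2/(75\ln r_i)$ as $r_i\to\infty$. The number $r_i$ is defined in (2.2), and $n_i-n_c\le r_i\le n_i$.

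Our hypotheses are not nested with those of [19]. The global theorem needs no second derivatives and no bound on the model Hessians. On the other hand, it replaces the assumed bound on the multipliers by a rank condition on the problem. We also solve the subproblems exactly over the feasible set, whereas the analysis in [19] uses only a Cauchy decrease.

Section 2 sets up the models, and Section 3 states the algorithm. Section 4 proves its convergence and its rate. Section 5 proves the lower bound, and Section 6 concludes.

## 2 The trust-region framework and interpolation models

### 2.1 The trust-region framework

Vector norms are Euclidean, and $B(w,\Delta)$ is a closed ball. We write $w^1=x$ and $w^2=y$. The feasible set is $C$, the Jacobian of $c$ is $c'$, and

$$L(w,p)=f(w)+p^{\mathrm T}c(w)+\frac u2\|c(w)\|^2,\qquad u\ge0.$$

At a feasible point, $\nabla_wL=\nabla f+c'^{\mathrm T}p$ for every $u$. Let $\Pi(w)$ be the orthogonal projector onto $\ker c'(w)$.

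Given $w\in C$, a radius $\Delta$ and a model $m(v)=m_1(v^1)+m_2(v^2)$, a trial point is a global solution of

$$\min\{m(v)\mid v\in C\cap B(w,3\Delta)\}.\tag{2.1}$$

As in [4, 18], the constraint is kept in the subproblem. Solving (2.1) uses no evaluation of $f_1$ or $f_2$.

**Definition 2.1** (See [1]). A point $\bar w\in C$ is *approximately KKT* (AKKT) if there are $v_l\to\bar w$ and vectors $p_l$ such that $\nabla f(v_l)+c'(v_l)^{\mathrm T}p_l\to0$.

**Definition 2.2.** A point $w^*\in C$ is a *nondegenerate solution* if

1. $f$ and $c$ have Lipschitz second derivatives near $w^*$;
2. $c'(w^*)$ has full row rank, and $\nabla_wL(w^*,p^*)=0$ for some $p^*$;
3. $\nabla_w^2L(w^*,p^*)$ is positive definite on $\ker c'(w^*)$.

At such a point we put

$$r_i=\dim\{d^i\mid d=(d^1,d^2)\in\ker c'(w^*)\}.\tag{2.2}$$

Directions that move only block $i$ show that $r_i\ge n_i-n_c$. If the partial Jacobian of $c$ with respect to the other block has full row rank, then $r_i=n_i$.

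### 2.2 Polynomial interpolation

Let $\varphi:\mathbb R^n\to\mathbb R$ stand for $f_1$ or $f_2$, and let $e_a$ be the coordinate vectors. A model centered at $z$ has the form

$$m(z+s)=\varphi(z)+g^{\mathrm T}s+\tfrac12s^{\mathrm T}Hs.$$

A *full update* at $(z,\Delta)$ sets

$$H_{ab}=\frac{\varphi(z+\Delta e_a+\Delta e_b)-\varphi(z+\Delta e_a)-\varphi(z+\Delta e_b)+\varphi(z)}{\Delta^2},\tag{2.3}$$

$$g_a=\frac{\varphi(z+\Delta e_a)-\varphi(z)}{\Delta}-\frac\Delta2H_{aa}.\tag{2.4}$$

It costs $(n+1)(n+2)/2$ evaluations. A *partial update* at $(z,\Delta)$ keeps the stored $H$, moves the center to $z$ and applies (2.4). It costs $n+1$ evaluations. After either update, $m$ interpolates $\varphi$ at $z$ and at the points $z+\Delta e_a$.

**Lemma 2.3.** *Let $H$ be computed at $(\bar z,\bar\Delta)$ and $g$ at $(z,\Delta)$, where $\Delta\le\bar\Delta$ and $\|z-\bar z\|\le4\bar\Delta$. There is a constant $\kappa_n$, depending only on $n$, such that the following hold for $v\in B(z,7\Delta)$.*

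(a) *If $\omega$ is the modulus of continuity of $\nabla\varphi$ on $B(\bar z,11\bar\Delta)$, then $\|\nabla m(v)-\nabla\varphi(v)\|\le\kappa_n\omega(\bar\Delta)$.*

(b) *If $\nabla^2\varphi$ is $\Lambda$-Lipschitz on that ball, then $\|\nabla m(v)-\nabla\varphi(v)\|\le\kappa_n\Lambda\bar\Delta\Delta$.*

*Proof.* We have

$$H_{ab}=\bar\Delta^{-2}\int_0^{\bar\Delta}\big[\partial_a\varphi(\bar z+te_a+\bar\Delta e_b)-\partial_a\varphi(\bar z+te_a)\big]\,dt.$$

Hence $|H_{ab}|\le\omega(\bar\Delta)/\bar\Delta$ and $|g_a-\partial_a\varphi(z)|\le\frac32\omega(\bar\Delta)$. Also $\|\nabla\varphi(v)-\nabla\varphi(z)\|\le7\omega(\bar\Delta)$. Since $\nabla m(v)=g+H(v-z)$, part (a) follows.

In case (b), $H_{ab}$ is an average of $\partial_a\partial_b\varphi$ over points of $B(\bar z,2\bar\Delta)$. Thus $\|\nabla^2(\varphi-m)\|\le13n\Lambda\bar\Delta$ on $B(z,7\Delta)$. By Rolle's theorem, $\partial_a(\varphi-m)$ vanishes somewhere between $z$ and $z+\Delta e_a$. That point is within $8\Delta$ of $v$, which proves (b). □

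### 2.3 The update schedules

Fix integers $\mu_1,\mu_2\ge2$, and define

$$J_i=\{b\mu_i^{\,t}\mid b=1,\dots,\mu_i-1,\ t=0,1,\dots\},\qquad J=J_1\cup J_2.$$

Block $i$ will be updated at the indices in $J_i$, and fully updated at the powers of $\mu_i$.

For $j\in J$, let $j^+$ be the next element of $J$. Let $h_i(j)$ be the largest power of $\mu_i$ not exceeding $j$, and let $l_i(j)$ be the largest element of $J_i$ not exceeding $j$. The successor of $l_i(j)$ in $J_i$ is $l_i(j)+h_i(j)$. Therefore

$$j^+\le l_i(j)+h_i(j)\le2j,\qquad i=1,2.\tag{2.5}$$

## 3 A derivative-free trust region algorithm with blockwise updates

**Algorithm 3.1** (Main iteration).

**Step 0** (Initialization). Choose $w_0\in C$, $\Delta_0\in(0,\frac14]$ and integers $\mu_1,\mu_2\ge2$. Set $k=0$.

**Step 1** (Models). For $i=1,2$, make a full update of the model of $f_i$ at $(w_k^i,\Delta_k)$.

**Step 2** (Trial point). Let $w_k^+$ solve (2.1) with $(w,\Delta)=(w_k,\Delta_k)$.

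**Step 3** (Successful iteration). If $f(w_k)-f(w_k^+)\ge\Delta_k^3$, set $w_{k+1}=w_k^+$ and $\Delta_{k+1}=\min\{2\Delta_k,\frac14\}$. Increase $k$ and go to Step 1.

**Step 4** (Unsuccessful iteration). Otherwise call Algorithm 3.2 with $(w_k,\Delta_k)$. If it returns, set $w_{k+1}=w_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ and go to Step 1.

**Algorithm 3.2** (Criticality step, with input $(w,\Delta)$). Put $\rho_j=\Delta^{(j+1)/2}$ for $j\ge1$. Set $z_1=w$ and $j=1$, and repeat the following.

1. For each $i$ with $j\in J_i$, update the model of $f_i$ at $(z_j^i,\rho_j)$. The update is full if $j$ is a power of $\mu_i$, including $j=1$, and partial otherwise.
2. Let $z_{j^+}$ solve (2.1) with center $z_j$ and radius parameter $\rho_j$.
3. If $\|z_{j^+}-z_j\|>2\rho_j$, return. Otherwise replace $j$ by $j^+$.

If the call made at iteration $k$ never returns, its points $z_j$ with $j>1$ are listed in order as the remaining iterates $w_{k+1},w_{k+2},\dots$. So there is always an infinite sequence of feasible iterates.

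Let $g_k$ be the model gradient at $w_k$ after the updates made there. With $\dagger$ denoting the pseudoinverse, set

$$p_k=-\big(c'(w_k)^{\mathrm T}\big)^{\dagger}g_k,\qquad\nabla L_k=\nabla_wL(w_k,p_k).$$

**Remark 3.1.** The test in Step 3 is the sufficient decrease rule of direct search [10]. Reusing a Hessian is the idea of [2, 14, 16], and it appears in a derivative-free setting in [8]. What we add is a separate schedule for each block, inside one coupled subproblem. No problem constants are needed.

The next lemma shows that the two schedules are compatible.

**Lemma 3.2.** *Suppose that Algorithm 3.2 reaches the index $j$. Then*

$$\|z_j-z_l\|\le4\rho_l\qquad\text{for }l\in J,\ l\le j.\tag{3.1}$$

*Let $m$ be the model after the updates at $j$, and put $h_i=h_i(j)$. Let $\omega_i$ be the modulus of continuity of $\nabla f_i$ on $B(z^i_{h_i},11\rho_{h_i})$. Then, on $B(z_j,3\rho_j)$,*

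$$\|\nabla m-\nabla f\|\le\sum_{i=1}^2\kappa_{n_i}\omega_i(\rho_{h_i}).\tag{3.2}$$

*If each $\nabla^2f_i$ is $\Lambda$-Lipschitz on its ball, then, on $B(z_j,3\rho_j)$,*

$$\|\nabla m-\nabla f\|\le\kappa\sqrt\Delta\,\rho_{j^+},\qquad\kappa=(\kappa_{n_1}+\kappa_{n_2})\Lambda.\tag{3.3}$$

*Proof.* Since $\Delta\le\frac14$, we have $\rho_{l+1}\le\rho_l/2$. Summing the step bounds gives (3.1).

Put $l_i=l_i(j)$. The Hessian of model $i$ was computed at index $h_i$, and its linear term at index $l_i$. By (3.1), $\|z_{l_i}-z_{h_i}\|\le4\rho_{h_i}$ and $B(z_j,3\rho_j)\subset B(z_{l_i},7\rho_{l_i})$. Hence Lemma 2.3 applies, and part (a) gives (3.2). Part (b) gives (3.3), because (2.5) yields

$$\rho_{h_i}\rho_{l_i}=\sqrt\Delta\,\rho_{h_i+l_i}\le\sqrt\Delta\,\rho_{j^+}.\qquad\square$$

## 4 Convergence analysis

**Assumption 4.1.** The functions $f_1$, $f_2$ and $c$ are continuously differentiable, and the sequence $\{w_k\}$ is bounded.

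Boundedness holds, for example, if $\{w\in C\mid f(w)\le f(w_0)\}$ is bounded. This follows from Step 3 and (3.1).

We begin with a decrease estimate. Its proof is the penalty argument used for sequential optimality conditions in [1].

**Lemma 4.1.** *Suppose that $\bar w\in C$ is not AKKT. Then there are $\alpha,b>0$ with the following property. If $w\in C\cap B(\bar w,b)$, $0<t\le b$, and a $C^1$ function $m$ satisfies $\|\nabla m-\nabla f\|\le\alpha$ on $B(w,t)$, then*

$$\min_{C\cap B(w,t)}m\le m(w)-\alpha t.$$

*Proof.* By Definition 2.1, there are $\alpha,b>0$ such that

$$\|\nabla f(v)+c'(v)^{\mathrm T}p\|>5\alpha\qquad\text{for all }v\in B(\bar w,2b)\text{ and all }p.\tag{4.1}$$

Suppose that the conclusion fails. Let $v_\sigma$ minimize

$$m(v)+\frac{2\alpha}t\|v-w\|^2+\frac\sigma2\|c(v)\|^2$$

over $B(w,t)$. Comparison with $w$ shows that every limit point $v$ of $v_\sigma$ as $\sigma\to\infty$ is feasible and satisfies

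$$\frac{2\alpha}t\|v-w\|^2\le m(w)-m(v)<\alpha t.$$

So $v_\sigma$ is interior to the ball for large $\sigma$. Its first-order condition gives $\|\nabla m(v_\sigma)+c'(v_\sigma)^{\mathrm T}p\|\le4\alpha$ with $p=\sigma c(v_\sigma)$. This contradicts (4.1). □

**Theorem 4.2.** *Under Assumption 4.1, every limit point of $\{w_k\}$ is AKKT. If, in addition, $c'$ has constant rank in a neighborhood of each limit point, then all limit points are KKT points, $\{p_k\}$ is bounded, and*

$$\lim_{k\to\infty}\|\nabla L_k\|=0.$$

*Proof.* All balls used below lie in a fixed compact set, on which the gradients are uniformly continuous.

*Case 1: some call of Algorithm 3.2 never returns.* By (3.1), $z_j$ converges to some $\bar w\in C$. Since $h_i(j)\to\infty$, the bound (3.2) tends to zero. The ball $B(z_{j^+},\rho_j)$ lies in $B(z_j,3\rho_j)$, so $z_{j^+}$ minimizes the model over $C\cap B(z_{j^+},\rho_j)$. By Lemma 4.1, $\bar w$ is AKKT.

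*Case 2: every call returns.* The values $f(w_k)$ are nonincreasing and bounded below. Hence the sum of $\Delta_k^3$ over the successful iterations is finite. A success at most doubles the radius and a failure halves it, so $\Delta_k\to0$. In particular, infinitely many iterations are unsuccessful. By Lemma 2.3(a), the gradient error of the model on $B(w_k,3\Delta_k)$ tends to zero.

Suppose that a limit point $\bar w$ is not AKKT, and take $\alpha,b$ from Lemma 4.1. Let $k$ be large, with $w_k\in B(\bar w,b)$. The trial point lowers the model by at least $3\alpha\Delta_k$, and the gradient error is at most $\alpha/3$. Thus

$$f(w_k)-f(w_k^+)\ge2\alpha\Delta_k\ge\max\Big\{\Delta_k^3,\ \frac{2\alpha}3\|w_k^+-w_k\|\Big\}.$$

Every such iteration is therefore successful. Since failures recur, the sequence leaves $B(\bar w,b)$ after each late visit to $B(\bar w,b/2)$. Each of these passages lowers $f$ by at least $\alpha b/3$. There are infinitely many of them, which is impossible.

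In both cases we have also shown that $g_k-\nabla f(w_k)\to0$. Under the rank condition, $\Pi$ and $(c'^{\mathrm T})^\dagger$ are continuous near a limit point $\bar w$. Applying $\Pi(v_l)$ in Definition 2.1 gives $\Pi(\bar w)\nabla f(\bar w)=0$, so $\bar w$ is a KKT point. Along any subsequence converging to $\bar w$, the multipliers converge and

$$\nabla L_k=\nabla f(w_k)-g_k+\Pi(w_k)g_k\to0.$$

Every subsequence of $\{w_k\}$ has a convergent subsequence, so the remaining claims follow. □

Now let $w^*$ be a nondegenerate solution. Near $w^*$, the set $C$ is a graph over its tangent space. This gives a $C^2$ parametrization $\chi$ of $C$ on a small ball about $0$, with $\chi(0)=w^*$ and Lipschitz constant at most $2$. After shrinking the ball, $F=f\circ\chi$ satisfies $\nabla F(0)=0$ and $\nabla^2F\succeq\lambda I$ for some $\lambda>0$. In particular,

$$f(w)-f(w^*)\ge\frac\lambda8\|w-w^*\|^2\qquad\text{for }w\in C\text{ near }w^*.\tag{4.2}$$

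**Lemma 4.3.** *Let $w^*$ be a nondegenerate solution. There is $\varepsilon_0>0$ such that, if iteration $k$ is unsuccessful, $\|w_k-w^*\|\le\varepsilon_0$ and $\Delta_k\le\varepsilon_0$, then the call of Algorithm 3.2 never returns.*

*Proof.* Write $\Delta=\Delta_k$. By (3.1), for small $\varepsilon_0$ all points and balls below lie in the region where the Hessians are Lipschitz and the preceding description of $C$ holds.

We first show that $\|w_k-w^*\|\le\Delta$. By Lemma 2.3(b), the gradient error on $B(w_k,3\Delta)$ is at most $\kappa\Delta^2$. Since $w_k^+$ minimizes the model and the iteration is unsuccessful,

$$f(w_k)-f(v)\le(1+6\kappa)\Delta^3\qquad\text{for }v\in C\cap B(w_k,3\Delta).\tag{4.3}$$

Suppose that $\|w_k-w^*\|>\Delta$. Then $w_k=\chi(a)$ with $\|a\|>\Delta/2$. Put $\theta=\Delta/(2\|a\|)$ and $v=\chi((1-\theta)a)$. Then $\|v-w_k\|\le\Delta$, and convexity of $F$ gives

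$$f(w_k)-f(v)\ge\theta\,\big(F(a)-F(0)\big)\ge\frac{\theta\lambda}2\|a\|^2\ge\frac\lambda8\Delta^2.$$

This contradicts (4.3) for small $\varepsilon_0$.

Next we prove by induction that every $j\in J$ is reached and satisfies $\|z_j-w^*\|\le\rho_j$. We have just shown this for $j=1$. If it holds for $j$, then $w^*$ is feasible for the subproblem, so $m(z_{j^+})\le m(w^*)$. By (4.2) and (3.3),

$$\frac\lambda8\|z_{j^+}-w^*\|^2\le(f-m)(z_{j^+})-(f-m)(w^*)\le\kappa\sqrt\Delta\,\rho_{j^+}\|z_{j^+}-w^*\|.$$

If $8\kappa\sqrt{\varepsilon_0}\le\lambda$, we obtain $\|z_{j^+}-w^*\|\le\rho_{j^+}$. The step then has length at most $\rho_j+\rho_{j^+}\le2\rho_j$, so the call continues. □

We can now count evaluations. Put

$$\mathcal E_k=\|w_k-w^*\|+\|p_k-p^*\|+\|\nabla L_k\|.$$

Let $N_i(\varepsilon)$ be the number of evaluations of $f_i$ used to produce the first pair $(w_k,p_k)$ such that $\mathcal E_l\le\varepsilon$ for all $l\ge k$.

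**Theorem 4.4.** *Suppose that Assumption 4.1 holds and that some limit point $w^*$ of $\{w_k\}$ is a nondegenerate solution. Then $\mathcal E_k\to0$. Moreover, for both $i=1$ and $i=2$, as $\varepsilon\to0$,*

$$N_i(\varepsilon)\le A_i\ln\ln\frac1\varepsilon+O(1),\qquad A_i=\frac{(n_i+1)(n_i+2\mu_i-2)}{2\ln\mu_i}.\tag{4.4}$$

*The $O(1)$ term depends on the problem and the initial data. For $\mu_i=2+\lfloor n_i/\ln(n_i+1)\rfloor$, we have $A_i=(1+o(1))\,n_i^2/(2\ln n_i)$ as $n_i\to\infty$.*

*Proof.* Suppose first that every call of Algorithm 3.2 returns. As in Theorem 4.2, $\Delta_k\to0$ and $f(w_k)$ decreases to $f(w^*)$. Choose $b\le\varepsilon_0$ such that (4.2) holds on $C\cap B(w^*,2b)$. For large $k$, the steps are shorter than $b$ and $f(w_k)-f(w^*)<\lambda b^2/8$. By (4.2), once such an iterate lies in $B(w^*,b)$, so do all later ones. A later unsuccessful iteration then contradicts Lemma 4.3.

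So some call never returns. Its points converge, necessarily to $w^*$, and (3.1) gives $\|z_j-w^*\|\le4\rho_j$. For large $j$, (3.3) applies and shows that the model gradient at $z_j$ has error $O(\rho_j)$. The map $(c'^{\mathrm T})^\dagger$ is Lipschitz near $w^*$. Hence the error $\mathcal E$ at $z_j$ is $O(\rho_j)=O(2^{-j})$.

By (2.5), this error stays below $\varepsilon$ from an index $j\in J$ of size $O(\ln(1/\varepsilon))$ onward. Each interval $[\mu_i^t,\mu_i^{t+1})$ contains one full update and $\mu_i-2$ partial updates of block $i$. Together they cost

$$\tfrac12(n_i+1)(n_i+2)+(\mu_i-2)(n_i+1)=A_i\ln\mu_i$$

evaluations. At most $1+\ln j/\ln\mu_i$ such intervals meet $[1,j]$, and only finitely many evaluations precede the last call. This proves (4.4).

For the stated choice, $\mu_i=o(n_i)$ and $\ln\mu_i\sim\ln n_i$, which gives the last claim. □

**Remark 4.5.** A common schedule does not give these coefficients. Fix $n_1$, let $n_2\to\infty$, and suppose that $\mu_1=\mu_2=\mu$. Then $A_2=O(n_2^2/\ln n_2)$ forces $\mu$ to grow at least like a positive power of $n_2$. In that case $A_1\to\infty$.

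## 5 A lower bound for deterministic methods

We treat the first block; the second is symmetric. A *method* may know $f_2$ and $c$ completely. In one *query* it chooses $x$, a scalar $\alpha$ and a vector $d$, and receives the number

$$\alpha f_1(x)+d^{\mathrm T}\nabla f_1(x).$$

Function values are a special case. After $T\ge0$ answers it reports a point $w^{(T)}$. Queries and reports are arbitrary functions of the previous answers. A method that stops is regarded as making dummy queries and repeating its report.

The proof divides the queries into rounds of about $r_1^2/25$. We show that one round multiplies the number of correct digits by at most $O(r_1^3)$. Within a round the adversary builds a Krylov-type sequence, in the spirit of Nemirovsky [12]. Between rounds it adds a perturbation that vanishes at all earlier queries, as Brent et al. [3] do in one variable.

A round contains far more queries than there are variables, so new directions cannot be chosen orthogonal to the queries. The following rank estimate takes the place of orthogonality.

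Let $\mathbb S^d$ be the space of symmetric $d\times d$ matrices with the Frobenius norm. For a subspace $\mathcal K\subset\mathbb S^d$, let $s_j(\mathcal K,b)$ be the $j$th largest singular value of the map $\mathcal K\ni E\mapsto Eb$. As a function of $b$, it is absolutely homogeneous and $1$-Lipschitz.

**Lemma 5.1.** *Let $q\ge1$, $d\ge4q+1$ and $\sigma>0$. There is $\sigma'=\sigma'(d,q,\sigma)>0$ with the following property. Suppose that $\mathcal K\subset\mathbb S^d$ has codimension at most $q^2$. Let $D\subset\mathbb R^d$ be a closed $2q$-dimensional disc of radius $\sigma$ whose center has norm at most $q$. Then $s_{3q+1}(\mathcal K,b)\ge\sigma'$ for some $b\in D$.*

*Proof.* Let $b_0$ be the center of $D$. Choose an orthonormal basis $b_1,\dots,b_d$ whose first $2q$ vectors span the directions of $D$. Put $\mathcal W=\mathcal K^\perp$ and

$$\mathcal L_l=\{vb_l^{\mathrm T}+b_lv^{\mathrm T}\mid v\in\mathbb R^d\}.$$

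A vector $v$ is orthogonal to $\mathcal Kb_l$ exactly when $vb_l^{\mathrm T}+b_lv^{\mathrm T}\in\mathcal W$. Hence

$$d-\dim\mathcal Kb_l=\dim(\mathcal L_l\cap\mathcal W).$$

In the chosen basis, $\mathcal L_l$ consists of the symmetric matrices supported in row and column $l$. Each entry belongs to at most two of these supports. So the orthogonal projectors satisfy $\sum_lP_{\mathcal L_l}\preceq2I$, and

$$\sum_{l=1}^{2q}\dim(\mathcal L_l\cap\mathcal W)\le\sum_{l=1}^{2q}\operatorname{tr}(P_{\mathcal L_l}P_{\mathcal W})\le2q^2.$$

Thus $\dim\mathcal Kb_l\ge d-q\ge3q+1$ for some $1\le l\le2q$.

Rank is lower semicontinuous, so the same bound holds at $b_0+tb_l$ for large $t$. Some minor of order $3q+1$ of the map $E\mapsto Eb$ is therefore a nonzero polynomial on the affine hull of $D$. It cannot vanish on all of $D$, so $\max_{b\in D}s_{3q+1}(\mathcal K,b)>0$.

For each codimension, this maximum is continuous in $(\mathcal K,D)$, and these pairs form a compact set. This gives a uniform $\sigma'$. □

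For an integer $r\ge1$, put

$$q=\lfloor(r-1)/5\rfloor,\qquad\tau=q^2+1,\qquad M=9\tau(q+5).\tag{5.1}$$

The next lemma describes one round.

**Lemma 5.2.** *For every $r\ge1$ and $\Lambda>0$ there are $\delta_0,\kappa_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $v_1\in\mathbb R^r$ be a unit vector. For $E\in\mathbb S^r$ with $\|E\|_F\le q+1$, let $G_E$ be a $C^2$ function on $B(0,2)$ such that*

(a) $\nabla G_E(0)=-v_1$;

(b) $\|\nabla^2G_E-I-\delta E\|\le\Lambda\delta^2$ *on $B(0,2)$;*

(c) $\nabla G_E(\xi)=\nabla G_{\tilde E}(\xi)$ *whenever $(E-\tilde E)\xi=0$.*

*A player names $q^2$ linear functionals on $\mathbb S^r$ adaptively, receives a number after each, and then names $2\tau$ points of $\mathbb R^r$. The numbers can be chosen so that, whatever points are named, some $E$ with $\|E\|_F\le q+1$ reproduces all the numbers, and the minimizer of $G_E$ is at distance at least $\kappa_0\delta^{q+1}$ from every named point.*

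*Proof.* All constants depend only on $r$ and $\Lambda$. For small $\delta$, each $G_E$ is strongly convex, and $\xi^{\mathrm T}\nabla G_E(\xi)>0$ when $\|\xi\|=2$. So its minimizer over the intersection of $B(0,2)$ with any linear subspace has norm less than $2$.

We answer the functionals in $q$ phases of $q$ each. At the start of phase $i$ we hold orthonormal vectors $v_1,\dots,v_i$. We also hold a matrix $E$, with $\|E\|_F\le i-1$, that reproduces all answers so far. Write $S_l=\operatorname{span}\{v_1,\dots,v_l\}$, and let

$$\mathcal K_i=\{E'\in\mathbb S^r\mid E'S_{i-1}=0,\text{ and all functionals of earlier phases vanish at }E'\}.$$

We maintain a point $\xi_{i-1}\in S_{i-1}\cap B(0,2)$ and a constant $\sigma_i>0$, depending only on $r$ and $i$, such that

$$\nabla G_E(\xi_{i-1})=-\beta_iv_i,\qquad\beta_i\ge\sigma_i\delta^{i-1},\qquad s_{3q+1}(\mathcal K_i,v_i)\ge\sigma_i.\tag{5.2}$$

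For $i=1$ this holds with $E=0$, $\xi_0=0$, $\beta_1=1$ and $\sigma_1=1/\sqrt2$.

*Phase $i\le q$.* Answer the next $q$ functionals according to $E$. Let $\mathcal K'\subset\mathcal K_i$ be the subspace on which they vanish, and let $P$ be the projector onto $S_i^\perp$.

The subspace $\mathcal K'$ has codimension at most $q$ in $\mathcal K_i$. By symmetry, $E'v_i\perp S_{i-1}$ for $E'\in\mathcal K_i$, so $P$ removes only one further direction. By interlacing, the map $\mathcal K'\ni E'\mapsto PE'v_i$ has $2q$ singular values at least $\sigma_i$. Consequently the vectors

$$b=P(E+E')v_i,\qquad E'\in\mathcal K',\quad\|E'\|_F\le1,$$

cover a $2q$-dimensional disc of radius $\sigma_i$ in $S_i^\perp$. Its center has norm at most $q$.

The space $\mathcal K_{i+1}=\{E'\in\mathcal K'\mid E'v_i=0\}$ is already determined. It has codimension at most $q^2$ among the symmetric matrices on $S_i^\perp$, and $\dim S_i^\perp\ge r-q\ge4q+1$. By Lemma 5.1, we can choose $E'$ so that

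$$s_{3q+1}(\mathcal K_{i+1},b)\ge\sigma'.$$

In particular, $\sigma'\le\|b\|\le q$. Replace $E$ by $E+E'$. This preserves all answers, and by (c) it preserves the gradient at $\xi_{i-1}$.

Let $\xi_i$ minimize $G_E$ on $S_i\cap B(0,2)$, and put $d=\xi_i-\xi_{i-1}\in S_i$. The average Hessian on the segment from $\xi_{i-1}$ to $\xi_i$ is $\bar H=I+\delta E+O(\delta^2)$, and

$$\nabla G_E(\xi_i)=-\beta_iv_i+\bar Hd\in S_i^\perp.$$

Projecting onto $S_i$ gives $d=\beta_i(v_i+O(\delta))$. Projecting onto $S_i^\perp$, and using $Pd=0$, gives

$$\nabla G_E(\xi_i)=\beta_i\delta\,\tilde b,\qquad\tilde b=b+O(\delta).$$

Put $v_{i+1}=-\tilde b/\|\tilde b\|$ and $\beta_{i+1}=\beta_i\delta\|\tilde b\|$. For small $\delta$,

$$\sigma'/2\le\|\tilde b\|\le q+1,\qquad s_{3q+1}(\mathcal K_{i+1},v_{i+1})\ge\frac{\sigma'}{2(q+1)}.$$

Thus (5.2) holds for $i+1$ with a suitable $\sigma_{i+1}$.

*The final choice.* After $q$ phases (none if $q=0$), write $v,\beta,\sigma$ for $v_{q+1},\beta_{q+1},\sigma_{q+1}$. By (5.2), there is $E'\in\mathcal K_{q+1}$ with $\|E'\|_F=1$ and $\|E'v\|\ge\sigma$. For $t\in[0,1]$, the matrix $E+tE'$ reproduces all answers, and $\nabla G_{E+tE'}(\xi_q)=-\beta v$. Averaging the Hessian again, we find that the minimizer of $G_{E+tE'}$ is

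$$\xi(t)=\xi_q+\beta\big(v-\delta(E+tE')v+O(\delta^2)\big).$$

For small $\delta$, the $2\tau+1$ points $\xi(l/(2\tau))$, $0\le l\le2\tau$, are pairwise at least $\beta\delta\sigma/(4\tau)$ apart. A named point can be at distance less than half this amount from at most one of them. So one of them is at distance at least $\sigma^2\delta^{q+1}/(8\tau)$ from all $2\tau$ named points. □

We now join the rounds.

**Theorem 5.3.** *Let $w^*$ be a nondegenerate solution of (1.1) with $r=r_1\ge1$, and define $\tau$ and $M$ by (5.1). For every deterministic method and every $\eta>0$, there is a real entire function $\pi$ on $\mathbb R^{n_1}$ with the following properties.*

(i) *The function $\pi$ and its derivatives of order at most three are bounded by $\eta$ on $\mathbb R^{n_1}$.*

(ii) *With $f_1$ replaced by $f_1+\pi$, the problem has a nondegenerate solution $w^\pi$ within $\eta$ of $w^*$.*

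(iii) *There is a constant $K$ such that, on the perturbed problem,*

$$\|w^{(T)}-w^\pi\|\ge\exp(-KM^{T/\tau})\qquad\text{for all }T\ge0.$$

*Hence the method needs at least*

$$\frac\tau{\ln M}\,\ln\ln\frac1\varepsilon-O(1)\tag{5.3}$$

*queries to report a point within $\varepsilon$ of $w^\pi$. The coefficient $\tau/\ln M$ is at least a positive absolute constant times $r^2/\ln(r+1)$, and it is asymptotic to $r^2/(75\ln r)$.*

*Proof.* **Reduction.** Choose a linear map $A:\mathbb R^{n_1}\to\mathbb R^r$ that is bijective on the subspace in (2.2). Then $z=A(x-x^*)$ can be completed by linear functions $\zeta$ of $w-w^*$ to local coordinates $(z,\zeta)$ on $C$. In these coordinates, $f$ is a function $F(z,\zeta)$ with Lipschitz Hessian, $\nabla F(0)=0$ and $\nabla^2F(0)\succ0$.

Let $\zeta(z)$ be the local minimizer of $F(z,\cdot)$, and put $\Phi_0(z)=F(z,\zeta(z))$. By the implicit function theorem, $\nabla\Phi_0(z)=\nabla_zF(z,\zeta(z))$ has a Lipschitz derivative, which is positive definite at $0$. After changing $A$, we may assume that $\nabla^2\Phi_0(0)=I$. Fix a ball $U$ about $0$ on which $\frac23I\preceq\nabla^2\Phi_0\preceq\frac32I$.

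We shall take $\pi(x)=\psi(A(x-x^*))$. A critical point $a$ of $\Phi_0+\psi$ near $0$ with positive definite Hessian gives a nondegenerate solution $w^\pi$, with coordinates $(a,\zeta(a))$. Every $w=(x,y)$ satisfies

$$\|A\|\,\|w-w^\pi\|\ge\|A(x-x^*)-a\|.\tag{5.4}$$

From now on, query points and reports are replaced by their images $A(x-x^*)$. An answer is a term fixed by the unperturbed problem, plus a linear functional of $\psi$ and $\nabla\psi$ at the query point.

**The induction.** For an entire function $\psi$, let $\|\psi\|_*$ be the supremum of $|\psi|$ on $\{z\in\mathbb C^r\mid\|\operatorname{Im}z\|\le1\}$. By Cauchy's estimates, its derivatives of order at most three on $\mathbb R^r$ are $O(\|\psi\|_*)$. Implied constants below depend only on $r$ and $\Phi_0$. Let $R_0>0$ be small, and put $R_j=R_0^{M^j}$.

Round $j\ge0$ consists of the queries numbered $j\tau+1,\dots,(j+1)\tau$ and the reports $w^{(j\tau)},\dots,w^{((j+1)\tau-1)}$. In this round we construct an entire function $\psi_j$. We put $\Phi_{j+1}=\Phi_j+\psi_j$ and find a critical point $a_{j+1}$ of $\Phi_{j+1}$, starting from $a_0=0$. We require the following.

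1. $\|\psi_j\|_*\le R_j$ and $\|a_{j+1}-a_j\|\le R_j/4$.
2. $\psi_j$ and $\nabla\psi_j$ vanish at all query points of earlier rounds. The answers in round $j$ are those of $\psi_0+\dots+\psi_j$.
3. All query points and reports of round $j$ are at distance at least $R_{j+1}$ from $a_{j+1}$.

For small $R_0$, property 1 keeps each $a_j$ within $R_0/2$ of $0$. It also gives $\frac12I\preceq\nabla^2\Phi_j\preceq2I$ on $U$, with a uniform Lipschitz constant for $\nabla^2\Phi_j$. Properties 1 and 3 imply that

$$\text{the points of round }i\text{ are at distance at least }R_{i+1}/2\text{ from }a_j\text{ for all }j>i.\tag{5.5}$$

**Construction of round $j$.** Write $a=a_j$ and $R=R_j$, and let $z_1,\dots,z_{j\tau}$ be the earlier query points. Define the entire function

$$\Omega(z)=e^{-(z-a)^{\mathrm T}(z-a)}\prod_{l=1}^{j\tau}\Big(1-e^{-(z-z_l)^{\mathrm T}(z-z_l)}\Big).$$

It vanishes, together with its gradient, at each $z_l$. By (5.5) and $\sum_{i\le j}M^i\le2M^j$,

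$$\Omega(a)\ge\prod_{i=1}^j\big(R_i^2/8\big)^\tau\ge\prod_{i=1}^jR_i^{3\tau}\ge R^{6\tau}.$$

Put $W=\Omega/\Omega(a)$. For every $b>0$ there is a constant $K_b$, independent of $j$ and $R_0$, such that

$$\big(1+\|z-a\|^2\big)\,|W(z)|\le K_b\big(1+e^{b^2}\big)^{j\tau}R^{-6\tau}\qquad\text{if }\|\operatorname{Im}z\|\le b.\tag{5.6}$$

For $b=1$ the right side is $O(R^{-7\tau})$, because $R\le4^{-j}$.

Set $\delta=R^{9\tau}$, $\gamma=\delta^3$ and $Q=\nabla^2\Phi_j(a)^{1/2}$. Introduce the variable $\xi=Q(z-a)/\gamma$, and fix a unit vector $v_1$. For $\|E\|_F\le q+1$, define

$$\psi_E(z)=\gamma^2W(z)\Big(-v_1^{\mathrm T}\xi+\frac\delta2\,\xi^{\mathrm T}E\xi\Big),\qquad G_E(\xi)=\gamma^{-2}(\Phi_j+\psi_E)(z).$$

By (5.6), $\|\psi_E\|_*=O(\delta R^{-7\tau})$, which is at most $R$ when $R_0$ is small.

We check the hypotheses of Lemma 5.2.

- Condition (a) holds because $\nabla\Phi_j(a)=0$ and $W(a)=1$.
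- On $\|\xi\|\le2$, the Hessian of $\gamma^{-2}\Phi_j$ with respect to $\xi$ is $I+O(\gamma)$. The function $W-1$ and its first two derivatives in $\xi$ are $O(\gamma R^{-7\tau})=O(\delta^2)$ there. This gives (b), with $\Lambda$ independent of $j$ and $R_0$.
- Condition (c) holds because $\xi^{\mathrm T}(E-\tilde E)\xi$ and its gradient vanish wherever $(E-\tilde E)\xi=0$.

Each answer is an affine function of $E$. We answer the first $q^2=\tau-1$ queries of the round by Lemma 5.2. These answers determine all $\tau$ query points and all $\tau$ reports of the round. We name these $2\tau$ points, in the variable $\xi$, and let $E$ be the matrix that the lemma provides. We then put $\psi_j=\psi_E$ and answer the last query accordingly. This gives property 2.

Let $a_{j+1}$ correspond to the minimizer of $G_E$. Then $\|a_{j+1}-a\|\le3\gamma\le R/4$. The distance from $a_{j+1}$ to each point of the round is at least

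$$\kappa_0\gamma\delta^{q+1}/\sqrt2\ge\delta^{q+5}=R^M=R_{j+1}.$$

So properties 1 and 3 also hold. All smallness conditions on $R_0$ were independent of $j$.

**Passage to the limit.** By (5.6), on the set $\|\operatorname{Im}z\|\le b$ we have

$$|\psi_j|=O\big(K_b(1+e^{b^2})^{j\tau}R_j^{3\tau}\big).$$

These bounds are summable for every $b$. Hence $\psi=\sum_j\psi_j$ is entire, and $\|\psi\|_*\le2R_0$. By property 2, $\psi$ reproduces every answer. The run we constructed is therefore the run of the method on the perturbed problem.

The limit $a_\infty$ of $a_j$ is a critical point of $\Phi_0+\psi$ with positive definite Hessian, and $\|a_\infty\|\le R_0/2$. This gives (i) and (ii) for small $R_0$.

The report $w^{(T)}$ belongs to round $j=\lfloor T/\tau\rfloor$. By (5.4) and (5.5),

$$\|w^{(T)}-w^\pi\|\ge\frac{R_{j+1}}{2\|A\|},$$

which proves (iii). Taking logarithms twice gives (5.3). The estimates for $\tau/\ln M$ follow from (5.1). □

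**Remark 5.4.** The bound also applies to the KKT residual. At a nondegenerate solution, the map $w\mapsto(\Pi(w)\nabla f(w),c(w))$ vanishes and has an injective derivative. Moreover, $\|\nabla_wL(w,p)\|\ge\|\Pi(w)\nabla f(w)\|$ for every $p$. For the perturbed problem and $w$ near $w^\pi$, it follows that

$$\|w-w^\pi\|=O\big(\|\nabla_wL(w,p)\|+\|c(w)\|\big)$$

uniformly in $p$. So (5.3) also bounds the cost of finding a point near $w^\pi$ with residual at most $\varepsilon$.

Take $\mu_i$ as in Theorem 4.4. Then (4.4) and (5.3) agree up to an absolute factor whenever $r_i\ge n_i/2$. This holds for both blocks if $n_c\le\frac12\min\{n_1,n_2\}$, or if both partial Jacobians of $c$ have full row rank. For affine constraints, the restriction $r_i\ge n_i/2$ can be removed.

**Corollary 5.5.** *Fix an affine map $c$ of full row rank with $r_1,r_2\ge1$. Consider problems (1.1) in which $f_1$ and $f_2$ are strongly convex and have Lipschitz Hessians. For deterministic methods, the best worst-case coefficient of $\ln\ln(1/\varepsilon)$ in the number of evaluations of $f_i$ needed to reach $\|w-w^*\|\le\varepsilon$ is*

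$$\Theta\big(r_i^2/\ln(r_i+1)\big),$$

*with absolute constants. One algorithm attains this order for both blocks at once.*

*Proof.* Restrict $f_i$ to the projection of $C$ onto block $i$, which is an affine space of dimension $r_i$, and delete redundant equations. The feasible level sets are bounded, and the unique KKT point is nondegenerate. Theorems 4.2 and 4.4 then give the upper bound.

For the lower bound, apply Theorem 5.3 to any problem in the class. For small $\eta$, the perturbed problem remains in the class. □

## 6 Conclusions

We have given a derivative-free trust region algorithm for (1.1) with feasible iterates. For $C^1$ data, bounded iterates and a constant rank condition, it satisfies $\|\nabla L_k\|\to0$. If it has a nondegenerate limit point, it converges with order $1+\Omega(n_i^{-2}\ln(n_i+1))$ per evaluation of $f_i$, for both blocks at once. When $r_i\ge n_i/2$, no deterministic method improves the corresponding evaluation count by more than an absolute factor in the worst case, even for analytic data.

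The results are asymptotic and assume exact function values and exact subproblem solutions. Three questions remain open here: the best constant between $1/75$ and $1/2$, the effect of randomization, and the sharp count for nonlinear constraints when $r_i$ is much smaller than $n_i$.

## References

1. Andreani R, Haeser G, Martínez J M. On sequential optimality conditions for smooth constrained optimization. Optimization, 2011, 60: 627–641
2. Brent R P. Some efficient algorithms for solving systems of nonlinear equations. SIAM J Numer Anal, 1973, 10: 327–344
3. Brent R P, Winograd S, Wolfe P. Optimal iterative processes for root-finding. Numer Math, 1973, 20: 327–341
4. Cartis C, Gould N I M, Toint Ph L. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. SIAM J Optim, 2020, 30: 513–541
5. Chaudhry A, Scheinberg K, Sun S. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441
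6. Colson B, Toint Ph L. Optimizing partially separable functions without derivatives. Optim Methods Softw, 2005, 20: 493–508
7. Conn A R, Scheinberg K, Vicente L N. Introduction to Derivative-Free Optimization. Philadelphia: SIAM, 2009
8. Doikov N, Grapiglia G N. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412
9. Kerger P. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335
10. Kolda T G, Lewis R M, Torczon V. Optimization by direct search: New perspectives on some classical and modern methods. SIAM Rev, 2003, 45: 385–482
11. Mifflin R. A superlinearly convergent algorithm for minimization without evaluating derivatives. Math Program, 1975, 9: 100–117
12. Nemirovsky A S. Information-based complexity of linear operator equations. J Complexity, 1992, 8: 153–175
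13. Rabin M O. Solving linear equations by means of scalar products. In: Miller R E, Thatcher J W, eds. Complexity of Computer Computations. New York: Plenum, 1972, 11–20
14. Shamanskii V E. A modification of Newton's method. Ukrainian Math J, 1967, 19: 118–122
15. Sun Y, Bao C. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190
16. Traub J F. Iterative Methods for the Solution of Equations. Englewood Cliffs: Prentice-Hall, 1964
17. Woźniakowski H. Maximal stationary iterative methods for the solution of operator equations. SIAM J Numer Anal, 1974, 11: 934–949
18. Xuan M Q, Nocedal J. A feasible method for constrained derivative-free optimization. arXiv:2402.11920
19. Xue D, Sun W Y. On convergence analysis of a derivative-free trust region algorithm for constrained optimization with separable structure. Sci China Math, 2014, 57: 1287–1302
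20. Zhou H, Sugiyama M, Suzuki T. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791
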